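\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\barxb}{\bar{\boldsymbol{x}}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Ett}{E^{\mathrm{tt}}}
\newcommand{\Ed}{E^{\mathrm{dual}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Limits of Dual Domain Error Exponents for Source Coding with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
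\maketitle

\begin{abstract}
We study how far the dual-domain exponents of Dabirnia, Joudeh and Guill\'en i F\`abregas can be from the optimal exponent of fixed-rate coding for finite memoryless sources with decoder side information. For memoryless decoding metrics, we determine all finite joint limits of the standard, type-by-type, optimal and sphere-packing exponents, when the alphabets may grow and both axes are rescaled by a common factor. The only constraints are the order of the four curves, the convexity of the three explicit ones, and a straight-line bound. We solve the corresponding problem for optimal decoding. Strictly positive sources and metrics suffice in both cases. In particular, the optimal exponent need not be convex, and then no formula of Gallager's form can express it. We quantify this loss: the best bound of that form at rate $\kappa R$ is at least $\kappa-1$ times the optimal exponent at rate $R$, and the constant is sharp for every $\kappa\geq1$. We also give a $108$-letter source, with zero entries, whose optimal exponent has a finite jump.
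\end{abstract}

\section{Introduction}

Let $(\Xb,\Yb)$ consist of $n$ independent pairs with distribution $P_{XY}$ on a finite set $\Xc\times\Yc$, where $P_X$ has full support. An encoder $\phi$ sorts the sequences in $\Xc^n$ into at most $e^{nR}$ bins, and $\Xb$ has to be recovered from its bin and $\Yb$ \cite{SW}. The decoder selects the member of the bin with the largest metric $q(\xb,\yb)=\prod_i q(x_i,y_i)$, where $q\geq0$ is positive on the support of $P_{XY}$. With ties counted as errors, the error probability is
\begin{equation}
\PP\big[\exists\,\barxb\neq\Xb:\ \phi(\barxb)=\phi(\Xb),\ q(\barxb,\Yb)\geq q(\Xb,\Yb)\big].
\end{equation}
Let $\epsilon_n(R)$ be its minimum over $\phi$. The \emph{optimal exponent} for the metric $q$ is
\begin{equation}
E_q^*(R)=\liminf_{n\to\infty}-\frac1n\log\epsilon_n(R).
\end{equation}
For the maximum a posteriori (MAP) metric $q=P_{X|Y}$ we write $E^*$. Our treatment of ties at most doubles the MAP error probability. Hence $E^*$ is the best exponent over all decoders, and $E_q^*\leq E^*$.

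Gallager \cite{Gallager} bounded $E^*$ by means of
\begin{equation}
E_0(\rho)=\log\sum_y\Big(\sum_xP_{XY}(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{equation}
His random-coding and sphere-packing exponents, with their primal forms \cite{CK80}, are
\begin{align}
\Er(R)&=\max_{0\leq\rho\leq1}\rho R-E_0(\rho)=\min_Q D(Q\|P_{XY})+|R-H_Q(X|Y)|^+,\\
\Esp(R)&=\sup_{\rho\geq0}\ \rho R-E_0(\rho)=\min_{Q:H_Q(X|Y)\geq R}D(Q\|P_{XY}).\label{eq:sp}
\end{align}
They satisfy
\begin{equation}
\Er(R)\leq E^*(R)\leq\Esp(R')\qquad\text{for }0<R<R',\label{eq:sandwich}
\end{equation}
and the primal forms show that
\begin{equation}
\Er(R)=\min_{0\leq R'\leq R}\Esp(R')+R-R'.\label{eq:rsp}
\end{equation}

\subsection{Expurgated Exponents and Mismatched Decoding}

Dabirnia, Joudeh and Guill\'en i F\`abregas \cite{DJG} used repeated expurgation to obtain two achievable exponents for an arbitrary metric. For $s\geq0$ and $a:\Xc\to\mathbb R$, put
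\begin{equation}
F(\rho,s,a)=\log\sum_{x,y}P_{XY}(x,y)\bigg(\sum_{\bar x}e^{a(\bar x)-a(x)}\Big(\frac{q(\bar x,y)}{q(x,y)}\Big)^s\bigg)^\rho\label{eq:F1}
\end{equation}
if $0\leq\rho\leq1$, and
\begin{equation}
F(\rho,s,a)=\log\sum_xP_X(x)\bigg(\sum_{\bar x}e^{a(\bar x)-a(x)}\Big(\sum_yP_{Y|X}(y|x)\Big(\frac{q(\bar x,y)}{q(x,y)}\Big)^s\Big)^{\frac1\rho}\bigg)^\rho\label{eq:F2}
\end{equation}
if $\rho\geq1$. (In \eqref{eq:F2} we have rescaled their function $a$ by $\rho$.) Their \emph{standard} and \emph{type-by-type} exponents are
\begin{equation}
E_q(R)=\sup_{\rho,s\geq0}\rho R-F(\rho,s,0),\qquad
\Ett_q(R)=\sup_{\rho,s\geq0,\,a}\rho R-F(\rho,s,a),
\end{equation}
and \cite[Theorems 1 and 2]{DJG} give $E_q\leq\Ett_q\leq E_q^*$. They identify $\Ett_q$ with the exponent of Csisz\'ar and K\"orner \cite{CK81}. For the MAP metric it becomes $\Ett=\max\{\Er,\Ett_{\rm ex}\}$, where
\begin{equation}
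\Ett_{\rm ex}(R)=\sup_{\rho\geq1,\,a}\rho R-\log\sum_xP_X(x)\Big(\sum_{\bar x}e^{a(\bar x)-a(x)}\beta(x,\bar x)^{\frac1\rho}\Big)^\rho\label{eq:ex}
\end{equation}
and $\beta(x,\bar x)=\sum_y\sqrt{P_{Y|X}(y|x)P_{Y|X}(y|\bar x)}$.

Each of these dual-domain exponents is a supremum of affine functions of $R$. This raises two questions. What do they tell us about $E_q^*$? How much of the remaining gap could a better bound of the same form close?

\subsection{Earlier Work on Tightness}

The closest result is due to Kelly and Wagner \cite{KW}. They improved on the Csisz\'ar--K\"orner exponent for a source with zero entries, at rates where a colouring of the confusability graph avoids errors altogether. They also noted that degree bounds can greatly overestimate the rate of such a colouring. Their exponent is again convex. For channels, the expurgated bound has been exceeded in \cite{KTV,DP}. In lossy source coding, Ahlswede \cite{Ahlswede} found that the optimal exponent can jump, because the rate-distortion function has local maxima in the source distribution. Our numerical example follows the same principle. We know of no published example in which the Slepian--Wolf exponent is non-convex where it is finite.

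Our tools come from zero-error information theory. Haemers \cite{Haemers} used a rank bound to show that the Shannon capacity of graphs is not multiplicative. Alon \cite{Alon} combined it with the polynomials of Frankl and Wilson \cite{FW} over two prime fields, and Alon and Lubetzky \cite{AL} used many primes. Rank bounds were applied to zero-error source coding in \cite{Briet}. Charpenay, Le Treust and Roumy \cite{CLR} deduced from Haemers' example that zero-error source coding rates are not additive.

\subsection{Contribution}

\begin{itemize}
\item Section \ref{sec:main} characterizes the finite scaling limits of $(E_q,\Ett_q,E_q^*,\Esp)$ and of $(\Er,\Ett,E^*,\Esp)$. It then finds the worst-case loss of the best dual-domain bound, and gives an explicit source for which $E^*$ is discontinuous.
\item Section \ref{sec:construction} builds the sources behind these results and determines their optimal exponents in the limit. The converse covers all codes. The matching code splits the source letters into two groups and sends the modulo-two sum of the two resulting strings.
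\item Sections \ref{sec:p1} and \ref{sec:p2} evaluate the exponents of \cite{DJG} on these sources. Section \ref{sec:line} proves a straight-line bound for every memoryless metric.
\end{itemize}

\subsection{Notation}

Logarithms are natural, $|z|^+=\max\{z,0\}$, and $d_{\rm H}$ is the Hamming distance. A \emph{supporting slope} of a convex function $\psi$ at $r>0$ is a number $\rho$ such that $\rho b-\psi(b)\leq\rho r-\psi(r)$ for all $b\geq0$. If $\psi\geq0$ and $\psi(0)=0$, then $\rho$ and $\rho r-\psi(r)$ are non-negative.

For a $d$-regular undirected graph on a set $\mathcal U$, a function $a$ and $\rho\geq0$, we have
\begin{equation}
\frac1{|\mathcal U|}\sum_{x\in\mathcal U}\Big(\sum_{\bar x\text{ adjacent to }x}e^{a(\bar x)-a(x)}\Big)^\rho\geq d^\rho.\label{eq:jensen}
\end{equation}
This follows from two applications of Jensen's inequality to the exponential function, since $a(\bar x)-a(x)$ averages to zero over ordered adjacent pairs.

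\section{Main Results}\label{sec:main}

\subsection{Mismatched Decoding}

We begin with a constraint on the optimal exponent. It is a version of the straight-line bound of Shannon, Gallager and Berlekamp \cite{SGB}, whose relevance to Slepian--Wolf coding is noted in \cite{WM}. Since we need it for arbitrary metrics, we prove it in Section \ref{sec:line}.

\begin{proposition}\label{pr:line}
Let $R_1\geq0$, $R_2>0$, $0<\lambda<1$ and $0<R<\lambda R_1+(1-\lambda)R_2$. For every source and metric,
\begin{equation}
E_q^*(R)\leq\lambda\Esp(R_1)+(1-\lambda)E_q^*(R_2).
\end{equation}
\end{proposition}

From now on, $f,h,g,u:[0,\infty)\to[0,\infty)$ are functions that vanish at $0$.

\begin{definition}
The quadruple $(f,h,g,u)$ is \emph{admissible} if $f\leq h\leq g\leq u$, the functions $f,h,u$ are convex, and
\begin{equation}
g(\lambda b+(1-\lambda)t)\leq\lambda u(b)+(1-\lambda)g(t)\qquad\text{for all }b,t\geq0,\ \lambda\in[0,1].\label{eq:line}
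\end{equation}
\end{definition}

Taking $b=0$ shows that $g(t)/t$ is non-decreasing, and taking $b=t+1$ gives $g(t+\lambda)-g(t)\leq\lambda u(t+1)$. Thus $g$, like $f$, $h$ and $u$, is continuous and non-decreasing.

\begin{definition}
A quadruple of functions is a \emph{scaling limit} of four exponents if there are finite sources and metrics, indexed by $k$, and numbers $L_k>0$ with the following property. For each of the four exponents $E$ and every $r>0$, the value of $E(L_kr)/L_k$ for the $k$-th source and metric tends to the value at $r$ of the corresponding function.
\end{definition}

\begin{theorem}\label{th:mis}
The quadruple $(f,h,g,u)$ is a scaling limit of $(E_q,\Ett_q,E_q^*,\Esp)$ if and only if it is admissible. Every admissible quadruple is obtained with strictly positive $P_{XY}$ and $q$.
\end{theorem}

\begin{proof}
Section \ref{sec:construction} constructs the sources and finds the limits of $E_q^*$ and $\Esp$. Necessity and the other two limits are established in Section \ref{sec:p1}.
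\end{proof}

The theorem prescribes three gaps at all rates at once: between the two ensembles, between the better ensemble and the best code, and between the best code and the sphere-packing bound.

\subsection{Matched Decoding}

Under MAP decoding, \eqref{eq:rsp} is the only further constraint.

\begin{theorem}\label{th:mat}
The quadruple $(f,h,g,u)$ is a scaling limit of $(\Er,\Ett,E^*,\Esp)$ if and only if it is admissible and
\begin{equation}
f(r)=\min_{0\leq b\leq r}u(b)+r-b\qquad\text{for all }r\geq0.\label{eq:fu}
\end{equation}
Every such quadruple is obtained with strictly positive $P_{XY}$.
\end{theorem}

\begin{proof}
The sources are again those of Section \ref{sec:construction}. The argument is completed in Section \ref{sec:p2}.
\end{proof}

For example, let $g$ be any Lipschitz function such that $g(r)/r$ is non-decreasing and at least $1$, and let $S$ be its Lipschitz constant. Then
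\begin{equation}
g(\lambda b+(1-\lambda)t)\leq S\lambda b+g((1-\lambda)t)\leq\lambda Sb+(1-\lambda)g(t).\label{eq:lip}
\end{equation}
Hence Theorem \ref{th:mat} applies with $f(r)=h(r)=r$ and $u(r)=Sr$. Such a function $g$ need not be convex, so $E^*$ need not be convex, even for a strictly positive source.

\subsection{The Best Dual Domain Bound}

By a \emph{dual-domain bound} we mean any function $\sup_i(\rho_iR-c_i)$ that is at most $E_q^*(R)$ for all $R>0$. The ensemble, the number of letters and the auxiliary parameters used to derive it are unrestricted. Let $\Ed_q$ be the largest such function, that is, the supremum of all affine minorants of $E_q^*$. We write $\Ed$ in the MAP case.

\begin{theorem}\label{th:two}
Let $\kappa\geq1$.
\begin{enumerate}
\item For every source, metric and $R>0$, we have $\Ed_q(\kappa R)\geq(\kappa-1)E_q^*(R)$, where $0\cdot\infty=0$.
\item For every $\varepsilon>0$ there are a strictly positive source and a rate $R$ such that $0<E^*(R)<\infty$ and
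\begin{equation}
\Ed(\kappa R)\leq(\kappa-1+\varepsilon)E^*(R),\qquad\Ett(\kappa R)\leq\varepsilon E^*(R).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{pr:line} with $R_1=0$ gives $E_q^*(R')\geq(R'/R)E_q^*(R)$ for $R'>R$. So for every finite $A\in[0,E_q^*(R)]$, the function $R'\mapsto A(R'-R)/R$ is an affine minorant of $E_q^*$. Its value at $\kappa R$ proves the first part.

For the second part, fix $T>1$ and $\delta>0$. Let $g(r)/r$ equal $1$ on $(0,1]$, equal $T$ on $[1+\delta,\infty)$, and be affine in between. Take the sources given by Theorem \ref{th:mat} and \eqref{eq:lip}, and put $R=(1+\delta)L_k$. Then
\begin{equation}
E^*(R)/L_k\to(1+\delta)T,\qquad\Ett(\kappa R)/L_k\to\kappa(1+\delta).
\end{equation}
For $A>\kappa(1+\delta)$, convexity of $\Ed$ between $L_k$ and $AL_k$ gives
\begin{equation}
\limsup_{k\to\infty}\frac{\Ed(\kappa R)}{L_k}\leq1+\frac{\kappa(1+\delta)-1}{A-1}\,AT.
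\end{equation}
Choose $\delta$ small, $A$ and $T$ large, and then $k$ large.
\end{proof}

The case $\kappa=1$ says that all dual-domain bounds can be off by an arbitrarily large factor at a given rate. The case $\kappa=2$ says that doubling the rate always makes up for this, and by the second part no smaller factor does. For the exponent of \cite{DJG,CK81}, no constant factor in rate suffices. The argument for the first part parallels the classical comparison of a quasi-concave function with its concave majorant \cite[Ch.~2]{BS}.

\subsection{Numerical Example}

Let $G$ be the Schl\"afli graph. It is vertex-transitive and $16$-regular on $27$ vertices, and its complement $\bar G$ is $10$-regular. In a strong product of graphs, distinct tuples are adjacent if they are equal or adjacent in every coordinate. The $n$-th strong power of $G$ has independence number $3^n$, and that of $\bar G$ has independence number at most $7^n$ \cite{Lovasz79,Haemers}.

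Put $\pi=10^{-6}$. With probability $1-\pi$, the letter $X$ is a uniform vertex $v$, and $Y$ is a uniform edge of $G$ at $v$. With probability $\pi$, it is a uniform pair $(v,z)$ with $z\in\{0,1,2\}$, and $Y$ is a uniform edge of $\bar G$ at $v$. We call these letters common and rare, respectively. Edges are unordered pairs, so $|\Xc|=108$ and $|\Yc|=351$.

\begin{proposition}
For this source,
\begin{align}
E^*(R)&<2.78&&\text{for }R<\log9,\label{eq:e1}\\
6.2<E^*(R)&<16.2&&\text{for }\log9<R<\log(81/7).\label{eq:e2}
\end{align}
At $R=2.2$ we have $\Ett(R)<2.21$, $\Ed(R)<3$ and $E^*(R)>6.2$.
\end{proposition}

\begin{proof}
Call $\xb$ \emph{safe} if it is decoded correctly for every $\yb$ that it can produce. Among sequences of common letters, the safe members of a bin form an independent set in the strong power of $G$. If $R<\log9$ and $n$ is large, at least half of these $27^n$ sequences are therefore unsafe. The error probability is then at least $\frac12((1-\pi)/16)^n$, which gives \eqref{eq:e1}. Likewise, a bin contains at most $7^n$ safe sequences among the $81^n$ sequences of rare letters. Hence $E^*(R)\leq\log(10/\pi)<16.2$ for $R<\log(81/7)$.

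The decoder sees from $\yb$ which letters are rare. Suppose there are $m\leq n/2$ of them, and pair each with a common letter. The diagonal is an independent set of size $27$ in the strong product of $G$ and $\bar G$. So the product graph on the $27^n$ vertex sequences has an independent set of size $27^m3^{n-2m}$. A vertex-transitive graph on $N$ vertices with an independent set of size $N'$ can be coloured with at most $(1+\log N)N/N'$ colours \cite{Lovasz75}. Sending the colour and the $m$ values of $z$ thus takes at most $(1+n\log27)9^n$ bins and causes no error. Since $\PP[m>n/2]\leq(2\sqrt\pi)^n$, we obtain $E^*(R)\geq\log500>6.2$ for $R>\log9$.

Convexity of $\Ed$, with \eqref{eq:e1} and \eqref{eq:e2}, gives $\Ed(2.2)\leq2.78+0.012\cdot16.2<3$. Finally, adjacent common letters have $\beta=1/16$. By \eqref{eq:jensen}, the sum in \eqref{eq:ex} is at least $(1-\pi)16^{\rho-1}$. As $\Er(R)\leq R$, it follows that $\Ett(R)\leq R-\log(1-\pi)$ for $R\leq\log16$.
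\end{proof}

\section{Construction Method}\label{sec:construction}

Fix an admissible quadruple. We treat the two theorems together.
\begin{itemize}
\item In the \emph{mismatched case}, put $\sigma=0$ and $r_0=0$.
\item In the \emph{matched case}, where \eqref{eq:fu} holds, put $\sigma=1$ and let $r_0$ minimize $u(b)-b$. Then $f=h=g=u$ on $[0,r_0]$, and $f(r_0+t)=u(r_0)+t$ for $t\geq0$.
\end{itemize}
If there is no minimizer in the matched case, then $u(b)-b$ is decreasing and the four functions coincide everywhere. We then put $r_0=\infty$, keep only the labels of kind $\mathsf H$ below, and use only Lemma \ref{lem:sp}. In all other cases,
\begin{equation}
g(r_0+t)-\sigma t\geq h(r_0+t)-\sigma t\geq u(r_0)\qquad(t\geq0).\label{eq:base}
\end{equation}

\subsection{Modular Graphs}

For a large integer $k$, set
\begin{equation}
K=k^2,\qquad w=16^K,\qquad\Vc=\mathbb F_2^w,\qquad L=kw\log2,\qquad\eta=e^{-L^2}.
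\end{equation}
We call the elements of $\Vc$ \emph{blocks}. A string of $j$ blocks takes $e^{Lj/k}$ values. Asymptotic notation in this section and in Sections \ref{sec:p1} and \ref{sec:p2} refers to $k\to\infty$, and the scaling factor $L_k$ is $L$.

By Bertrand's postulate there are primes $p_j\in(2^{j-1}4^K,2^j4^K]$ for $1\leq j\leq K$. Write $v\sim_jv'$ if $p_j$ divides $d_{\rm H}(v,v')$, and let $A_j$ be the $0$--$1$ matrix of this reflexive relation. The next lemma is the polynomial argument of \cite{FW,Alon} in the form that we need.

\begin{lemma}\label{lem:mod}
Let $\theta=(4K+1)2^{-K}$.
\begin{enumerate}
\item The rank of $A_j$ over $\mathbb F_{p_j}$ is at most $|\Vc|^\theta$.
\item If $i\neq j$, $v_1\sim_iv_1'$, $v_2\sim_jv_2'$ and $v_1+v_2=v_1'+v_2'$, then $v_1=v_1'$ and $v_2=v_2'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Over $\mathbb F_{p_j}$ we have $A_j(v,v')=1-d_{\rm H}(v,v')^{p_j-1}$. For fixed $v'$, this is a multilinear polynomial of degree less than $p_j$ in $v\in\{0,1\}^w$. So the rank is at most $(w+1)^{p_j}\leq2^{(4K+1)8^K}=|\Vc|^\theta$. In the second part, $d_{\rm H}(v_1,v_1')=d_{\rm H}(v_2,v_2')$ is a multiple of $p_ip_j>w$, and is therefore zero.
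\end{proof}

\subsection{The Sources}

Every letter has a \emph{label} $\alpha$, with a hidden size $b_\alpha$, a visible size $t_\alpha$ and a cost $c_\alpha$:
\begin{equation*}
\begin{array}{l|c|c|l}
\alpha&b_\alpha&t_\alpha&c_\alpha\\\hline
(\mathsf H,j)&j/k&0&u(j/k)\\
(\mathsf M,j)&r_0&j/k&g(r_0+j/k)-\sigma j/k\\
(\mathsf B_+,j),\ (\mathsf B_-,j)&r_0&j/k&h(r_0+j/k)-\sigma j/k\\
(\mathsf D_+,j),\ (\mathsf D_-,j)&0&j/k&f(j/k)
\end{array}
\end{equation*}
Here $0\leq j\leq K$ in the first row and $1\leq j\leq K$ in the others. The last row is present only in the mismatched case. Each row will determine one of the exponents. By \eqref{eq:base},
\begin{equation}
c_\alpha\geq u(b_\alpha)\geq0\qquad\text{for every }\alpha.\label{eq:cost}
\end{equation}

A letter is a triple $x=(\alpha,z,v)$, where $z$ takes $Z_\alpha=\lceil e^{Lb_\alpha}\rceil$ values and $v$ is a string of $kt_\alpha$ blocks. The label has probability $P(\alpha)=e^{-Lc_\alpha}/\Lambda$, where the normalization satisfies $1\leq\Lambda\leq6K+1$. Given the label, $(z,v)$ is uniform. We call $z$ the \emph{hidden part} and $\omega(x)=(\alpha,v)$ the \emph{visible part}.

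Write $\omega\to\omega'$ in exactly the following cases:
\begin{itemize}
\item $\omega=\omega'$;
\item both labels are $(\mathsf M,j)$, and all corresponding blocks are related by $\sim_j$;
\item the labels are $(\mathsf B_+,j)$ and $(\mathsf B_-,j)$, in either order;
\item $\omega$ has label $(\mathsf D_+,j)$ and $\omega'$ has label $(\mathsf D_-,j)$.
\end{itemize}
We also write $x\to\bar x$ for $\omega(x)\to\omega(\bar x)$. The number $\Delta(\omega)$ of $\omega'$ with $\omega\to\omega'$ is at most $e^{Lt_\alpha}+1$, and at most $e^{Lt_\alpha}$ for kind $\mathsf M$.

In the mismatched case, the \emph{clean} side information is $\omega(X)$, and the metric is
\begin{equation}
q(x,y)=\begin{cases}1&\text{if }\omega(x)=y,\\2&\text{if }y\to\omega(x)\text{ and }\omega(x)\neq y,\\\eta&\text{otherwise.}\end{cases}
\end{equation}
In the matched case, the clean side information is the set $\{\omega(X),\omega'\}$, where $\omega'$ is uniform subject to $\omega(X)\to\omega'$, and $q$ is the MAP metric. Here the relation $\to$ is symmetric, and related visible parts have equal $\Delta$.

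In both cases, let $\Yc$ be the set of clean values. To obtain $Y$, replace the clean value with probability $\eta^2$ by a uniform element of $\Yc$. Then $P_{XY}$ is strictly positive. Both alphabets have size $e^{O(kL)}$, and $k=o(L)$. We shall repeatedly use that
\begin{equation}
\eta^{c}\,e^{O(kL)}\to0\qquad\text{for every fixed }c>0.\label{eq:small}
\end{equation}

\begin{lemma}\label{lem:sp}
For every $r>0$, $\Esp(Lr)/L\to u(r)$.
\end{lemma}

\begin{proof}
Let $j=\lceil kr\rceil$. Keeping only the label $(\mathsf H,j)$ and its clean side information gives $e^{E_0(\rho)}\geq\frac12P(\mathsf H,j)e^{\rho Lr}$ for all $\rho\geq0$. Hence $\Esp(Lr)\leq Lu(j/k)+\log(2\Lambda)$.

For the other direction, let $\rho$ be a supporting slope of $u$ at $r$. Let $P^\circ$ be the joint law of the visible part and the clean side information, and write $Z_\omega=Z_\alpha$ for $\omega=(\alpha,v)$. For each $y$,
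\begin{equation}
\sum_xP_{XY}(x,y)^{\frac1{1+\rho}}\leq\sum_\omega\big(Z_\omega^\rho P^\circ(\omega,y)\big)^{\frac1{1+\rho}}+|\Xc|\eta^{\frac2{1+\rho}}.
\end{equation}
The right side has at most three non-zero terms. Raising it to the power $1+\rho$ and summing over $y$, we find
\begin{equation}
e^{E_0(\rho)}\leq3^\rho\Big(\sum_\alpha P(\alpha)Z_\alpha^\rho+|\Yc||\Xc|^{1+\rho}\eta^2\Big).
\end{equation}
By \eqref{eq:cost} and \eqref{eq:small}, $E_0(\rho)\leq L(\rho r-u(r))+o(L)$.
\end{proof}

\subsection{A Converse for All Codes}

\begin{lemma}\label{lem:conv}
For every $r>r_0$, $\limsup_kE_q^*(Lr)/L\leq g(r)$.
\end{lemma}

\begin{proof}
Put $j=\lfloor k(r-r_0)/(1-\theta)\rfloor+1$ and $t=j/k$. Then $r<r_0+(1-\theta)t$ and $r_0+t\to r$. Fix a code of rate $Lr$, and consider the sequences whose labels all equal $(\mathsf M,j)$. They are equiprobable, and there are at least $e^{nL(r_0+t)}$ of them. Call such a sequence safe if it is decoded correctly for every clean side information sequence that it can produce.

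Suppose that two of them, $\xb\neq\barxb$, share a bin and satisfy $x_i\to\bar x_i$ for all $i$. They cannot both be safe. In the matched case, both can produce $y_i=\{\omega(x_i),\omega(\bar x_i)\}$. In the mismatched case, $y_i=\omega(x_i)$ gives $q(\barxb,\yb)\geq q(\xb,\yb)$.

The safe members of one bin therefore have distinct visible parts, and these index an identity submatrix of $A_j^{\otimes jn}$. By Lemma \ref{lem:mod}, there are at most $|\Vc|^{\theta jn}=e^{nL\theta t}$ of them. So at least half of the sequences under consideration are unsafe when $n$ is large.

Each clean side information sequence that $\xb$ can produce has conditional probability at least $(e^{-\sigma Lt}/2)^n$. Consequently,
\begin{equation}
\epsilon_n(Lr)\geq\tfrac12\big(P(\mathsf M,j)\,e^{-\sigma Lt}/2\big)^n,
\end{equation}
and $E_q^*(Lr)\leq Lg(r_0+t)+\log(2\Lambda)$.
\end{proof}

\subsection{A Code That Meets the Converse}

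Fix $r>0$. For a label sequence $\alpha_1,\dots,\alpha_n$, let $B$ and $C$ be the averages of $b_{\alpha_i}$ and $c_{\alpha_i}$. Write $t_i=t_{\alpha_i}$, and let $I$ be the set of positions of kind $\mathsf M$. Call the label sequence \emph{light} if $B<r$ and, for some threshold $\tau$,
\begin{equation}
\sum_{i\in I:\,t_i\leq\tau}t_i\leq n(r-B)\qquad\text{and}\qquad\sum_{i\in I:\,t_i>\tau}t_i\leq n(r-B).\label{eq:light}
\end{equation}
Otherwise call it \emph{heavy}. Note that each of the two groups may use the whole remaining rate $r-B$.

\begin{lemma}\label{lem:heavy}
Every heavy label sequence satisfies $C+\sigma|r-B|^+\geq g(r)$.
\end{lemma}

\begin{proof}
If $B\geq r$, then \eqref{eq:cost} and Jensen's inequality give $C\geq u(B)\geq g(r)$.

Suppose $B<r$. Then $\mu=|I|/n$ is positive, since otherwise the sequence would be light. Put $\tau=(r-B)/\mu$. The first inequality in \eqref{eq:light} holds for this $\tau$, so the second fails. Define
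\begin{equation}
\Gamma(t)=g(r_0+t)-\sigma t-u(r_0).
\end{equation}
This function is non-negative by \eqref{eq:base}, and $\Gamma(t)/t$ is non-decreasing by \eqref{eq:line} with $b=r_0$. Hence
\begin{equation}
\sum_{i\in I}\Gamma(t_i)\geq\frac{\Gamma(\tau)}\tau\sum_{i\in I:\,t_i>\tau}t_i\geq n\mu\Gamma(\tau).
\end{equation}
A position $i\in I$ has cost $u(r_0)+\Gamma(t_i)$. So these positions contribute at least $\mu g(r_0+\tau)-\sigma(r-B)$ to $C$.

Let $b$ be the average hidden size outside $I$, with $b=0$ if $\mu=1$. By \eqref{eq:cost} and Jensen's inequality, those positions contribute at least $(1-\mu)u(b)$. Finally, $(1-\mu)b+\mu(r_0+\tau)=B+\mu\tau=r$, so \eqref{eq:line} gives
\begin{equation*}
C+\sigma(r-B)\geq(1-\mu)u(b)+\mu g(r_0+\tau)\geq g(r).\qedhere
\end{equation*}
\end{proof}

In the matched case we also need the Bhattacharyya coefficients. For the clean side information, the coefficient $\beta^\circ(x,\bar x)$ equals $1$ if $\omega(x)=\omega(\bar x)$, equals $1/\Delta(\omega(x))$ for the other pairs with $x\to\bar x$, and vanishes otherwise. Subadditivity of the square root and the Cauchy--Schwarz inequality give
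\begin{equation}
\beta^\circ/2\leq\beta\leq\beta^\circ+3\eta.\label{eq:beta}
\end{equation}
Thus, for fixed $\rho\geq1$, large $k$ and every $x$ with label $\alpha$,
\begin{equation}
\sum_{\bar x}\beta(x,\bar x)^{\frac1\rho}\leq Z_\alpha\big(1+\Delta(\omega(x))^{1-\frac1\rho}\big)+1\leq7e^{L(b_\alpha+t_\alpha-t_\alpha/\rho)}.\label{eq:row}
\end{equation}

\begin{lemma}\label{lem:ach}
For every $r>0$, $\liminf_kE_q^*(Lr)/L\geq g(r)$.
\end{lemma}

\begin{proof}
Put $\gamma=k^{-4}$. The bin index of $\xb$ has three parts.
\begin{enumerate}
\item The first is the label sequence. Its rate is at most $\log(6K+1)=o(L)$.
\item The second is a colour, chosen so that distinct sequences within Hamming distance $3(K+1)\gamma n$ receive different colours. Greedy colouring needs at most $2^n|\Xc|^{3(K+1)\gamma n}$ colours, so its rate is $O(L/k)$.
\item For a light label sequence, fix a threshold as in \eqref{eq:light}. Concatenate the blocks within each of the two groups, and pad the shorter string with zeros. The third part is the sum of the two strings, together with all hidden parts. It takes at most $e^{nL(r-B)}\cdot2^ne^{nLB}$ values. For a heavy label sequence, the third part is chosen independently and uniformly for each $\xb$ from $\lceil e^{nLr}\rceil$ values.
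\end{enumerate}
The total rate is at most $Lr+o(L)$, uniformly in $n$.

We claim that distinct sequences $\xb,\barxb$ in a bin with light labels have $x_i\not\to\bar x_i$ at more than $3\gamma n$ positions. Suppose not, and call those positions exceptional. The labels and hidden parts agree everywhere, so $x_i=\bar x_i$ at every non-exceptional position outside $I$. Call two positions of $I$ partners if a block of one is added to a block of the other. Partners lie on opposite sides of the threshold, so they use different primes. If neither $i\in I$ nor any of its partners is exceptional, the second part of Lemma \ref{lem:mod} gives $x_i=\bar x_i$; blocks added to padding agree trivially. Each position has at most $K$ partners. Hence $d_{\rm H}(\xb,\barxb)\leq3(K+1)\gamma n$, contradicting the choice of colours.

More than $\gamma n$ side information letters are replaced with probability at most $2^n\eta^{2\gamma n}$. Outside this event, sequences with light labels can be decoded correctly. In the mismatched case, the claim shows that every competitor satisfies
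\begin{equation}
q(\barxb,\yb)\leq2^n\eta^{2\gamma n}<\eta^{\gamma n}\leq q(\xb,\yb).
\end{equation}
In the matched case, the claim shows that $\xb$ is the only member of its bin with $\omega(x_i)\in y_i$ at all but at most $\gamma n$ positions. We may decode by this rule, since $E^*$ is optimal over all decoders.

A heavy label sequence has probability at most $e^{-nLC}$. In the mismatched case we bound its conditional error probability by $1$. In the matched case we use maximum likelihood decoding. The union--Bhattacharyya bound and \eqref{eq:row} with $\rho=1$ then bound the average conditional error probability by $\min\{1,7^ne^{-nL(r-B)}\}$. By Lemma \ref{lem:heavy}, in either case some code has error probability at most
\begin{equation}
2^n\eta^{2\gamma n}+\big(7(6K+1)\big)^ne^{-nLg(r)}.
\end{equation}
Since $\eta^{2\gamma}=e^{-2\gamma L^2}$ and $\gamma L\to\infty$, it follows that $\liminf_kE_q^*(L(r+\delta))/L\geq g(r)$ for all $r,\delta>0$. Continuity of $g$ finishes the proof.
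\end{proof}

\section{Conclusions}

In the large-alphabet scaling limit, the exponents of \cite{DJG} constrain the optimal exponent only by lying below it, while the sphere-packing exponent constrains it through the straight-line bound. Part of the gap is inherent in the dual domain: the best bound of that form can require nearly twice the rate, and never more than twice. The alphabets in Section \ref{sec:construction} are very large. Our results do not decide whether $E^*$ is convex for small alphabets, such as binary ones.

\section{Proof of Theorem \ref{th:mis}}\label{sec:p1}

We first prove necessity. The term $\bar x=x$ shows that $F\geq0$. Also $E_0\geq0$, and both functions vanish at $\rho=0$. Hence $E_q$, $\Ett_q$ and $\Esp$ are non-negative convex functions on $[0,\infty)$ that vanish at $0$. So are their limits $f,h,u$, which are therefore continuous. The order $f\leq h\leq g\leq u$ follows from $E_q\leq\Ett_q\leq E_q^*\leq E^*$, \eqref{eq:sandwich} and continuity of $u$.

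For $t>0$ and $0<\lambda<1$, apply Proposition \ref{pr:line} with $R=L_k(\lambda b+(1-\lambda)t)$, $R_1=L_kb'$ and $R_2=L_kt$, where $b'>b$. Letting $k\to\infty$ and then $b'\downarrow b$ gives \eqref{eq:line}. The remaining cases of \eqref{eq:line} are trivial or follow from $g\leq u$ and convexity of $u$.

For sufficiency, take the mismatched sources of Section \ref{sec:construction}. Lemmas \ref{lem:sp}, \ref{lem:conv} and \ref{lem:ach} give the limits $u$ and $g$. To find the other two, define
\begin{equation}
S_a(x)=\sum_{\bar x:\,x\to\bar x}e^{a(\bar x)-a(x)}\geq1.
\end{equation}
Keeping only $y=\omega(x)$ and the letters $\bar x$ with $x\to\bar x$ in \eqref{eq:F1} and \eqref{eq:F2}, we obtain
\begin{equation}
e^{F(\rho,s,a)}\geq\frac12\sum_xP_X(x)S_a(x)^\rho\qquad\text{for all }\rho,s,a.\label{eq:Flow}
\end{equation}
Conversely, for fixed $\rho$, large $k$ and $|a|\leq kL$,
\begin{equation}
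e^{F(\rho,1,a)}\leq1+4^\rho\sum_xP_X(x)S_a(x)^\rho.\label{eq:Fup}
\end{equation}
To check \eqref{eq:Fup}, note that every metric ratio is at most $2/\eta$, and use \eqref{eq:small} as follows.
\begin{itemize}
\item If $\rho\leq1$, replaced side information contributes at most $2\eta|\Xc|e^{2kL}\leq1$ to the sum in \eqref{eq:F1}. For $y=\omega(x)$, the sum over $\bar x$ is at most $2S_a(x)+\eta|\Xc|e^{2kL}\leq4S_a(x)$.
\item If $\rho\geq1$, the sum over $y$ in \eqref{eq:F2} is at most $q(\bar x,\omega(x))+2\eta$. So the sum over $\bar x$ is at most $3S_a(x)+(3\eta)^{1/\rho}|\Xc|e^{2kL}\leq4S_a(x)$.
\end{itemize}

Fix $r>0$ and let $j=\lceil kr\rceil$. We begin with the standard exponent. Letters with label $(\mathsf D_+,j)$ have $S_0(x)\geq e^{Lr}$, so \eqref{eq:Flow} gives
\begin{equation}
E_q(Lr)\leq Lf(j/k)+\log(2\Lambda).
\end{equation}
A letter whose label has index $i$ satisfies $S_0(x)\leq2e^{Li/k}$, and its cost is at least $f(i/k)$. If $\rho$ is a supporting slope of $f$ at $r$, then \eqref{eq:Fup} gives $F(\rho,1,0)\leq L(\rho r-f(r))+o(L)$. Hence $E_q(Lr)/L\to f(r)$.

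For the type-by-type exponent, the letters with labels $(\mathsf B_\pm,j)$ form a complete bipartite graph of degree $e^{Lj/k}\geq e^{Lr}$. By \eqref{eq:jensen} and \eqref{eq:Flow},
\begin{equation}
\Ett_q(Lr)\leq Lh(j/k)+\log\Lambda.
\end{equation}
Now take $a=-kL$ on the letters of kind $\mathsf D_-$, and $a=0$ elsewhere. Letters of kinds $\mathsf D_\pm$ have $S_a(x)\leq2$. Any other letter with index $i$ has $S_a(x)\leq2e^{Li/k}$ and cost at least $h(i/k)$. If $\rho$ is a supporting slope of $h$ at $r$, then \eqref{eq:Fup} gives $F(\rho,1,a)\leq L(\rho r-h(r))+o(L)$. Hence $\Ett_q(Lr)/L\to h(r)$. \hfill$\square$

\section{Proof of Theorem \ref{th:mat}}\label{sec:p2}

Admissibility is necessary by the argument of Section \ref{sec:p1}, with $\Er$ in place of $E_q$. The rescaled sphere-packing exponents are monotone and converge to the continuous function $u$, so they converge uniformly on bounded intervals. Thus \eqref{eq:rsp} passes to the limit and gives \eqref{eq:fu}.

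For sufficiency, take the matched sources of Section \ref{sec:construction}. Lemma \ref{lem:sp} gives the limit $u$. The same uniform convergence then gives $\Er(Lr)/L\to f(r)$. For $r\leq r_0$ the four functions coincide, so \eqref{eq:sandwich} and $\Er\leq\Ett\leq E^*$ determine the other two limits.

Let $r>r_0$. Lemmas \ref{lem:conv} and \ref{lem:ach} give $E^*(Lr)/L\to g(r)$. Since $f\leq h$, it remains to prove that $\Ett_{\rm ex}(Lr)/L\to h(r)$.

Let $\rho$ be a supporting slope of $h$ at $r$. By \eqref{eq:base},
\begin{equation}
\rho\geq\frac{h(r)-h(r_0)}{r-r_0}\geq1.
\end{equation}
Every label satisfies $c_\alpha+t_\alpha\geq h(b_\alpha+t_\alpha)$. Taking $a=0$ in \eqref{eq:ex} and using \eqref{eq:row}, we get
\begin{equation}
\frac{\Ett_{\rm ex}(Lr)}L\geq\rho r-\max_\alpha\big\{\rho(b_\alpha+t_\alpha)-t_\alpha-c_\alpha\big\}-o(1)\geq h(r)-o(1).
\end{equation}

For the reverse inequality, put $j=\lceil k(r-r_0)\rceil$. The complete bipartite graph between the letters with labels $(\mathsf B_+,j)$ and $(\mathsf B_-,j)$ is regular of degree at least $e^{Lr}$. On its edges, $\beta\geq e^{-Lj/k}/4$ by \eqref{eq:beta}. For every $\rho\geq1$ and every $a$, \eqref{eq:jensen} bounds the sum in \eqref{eq:ex} from below by
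\begin{equation}
\tfrac12P(\mathsf B_+,j)\,e^{-Lj/k}\,e^{\rho Lr}.
\end{equation}
Therefore $\Ett_{\rm ex}(Lr)\leq Lh(r_0+j/k)+\log(2\Lambda)$, which completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{pr:line}: Straight-Line Bound}\label{sec:line}

We may assume that $\Esp(R_1)<\infty$. Let $Q$ attain the minimum in \eqref{eq:sp} at $R_1$. For large $m$, put $\ell=\lfloor m\lambda/(1-\lambda)\rfloor$ and $n=\ell+m$. In this section $o(1)$ refers to $m\to\infty$. Choose joint types of length $\ell$ that converge to $Q$ and are supported within its support. Let $\mathcal E$ be the event that the first $\ell$ pairs have the chosen type. Then
\begin{equation}
\PP[\mathcal E]=e^{-\ell(\Esp(R_1)+o(1))}.
\end{equation}

Fix an encoder of length $n$ with $M=\lfloor e^{nR}\rfloor$ bins. Condition on $\mathcal E$ and on the first $\ell$ side information letters. The first $\ell$ source letters are now uniform on a conditional type class $\Tc$ with $|\Tc|\geq e^{\ell(R_1-o(1))}$. All members of $\Tc$ have the same positive metric.

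For $\xi\in\Tc$ and $\xb\in\Xc^m$, let $e(\xi,\xb)$ be the conditional error probability of the source sequence $(\xi,\xb)$. Let $\bar e(\xb)$ be its average over $\xi$, and call $\xb$ \emph{regular} if $\bar e(\xb)<1/2$. For regular $\xb$, at least $|\Tc|/2$ values of $\xi$ satisfy
\begin{equation}
e(\xi,\xb)\leq2\bar e(\xb)<1.\label{eq:good}
\end{equation}
The corresponding sequences $(\xi,\xb)$ lie in different bins, because two of them in one bin would always tie. Call these bins \emph{good} for $\xb$.

Draw
\begin{equation}
J=\Big\lfloor\frac{2Mm\log|\Xc|}{|\Tc|}\Big\rfloor+1
\end{equation}
bins independently and uniformly. They miss all good bins of a given regular $\xb$ with probability at most $e^{-J|\Tc|/(2M)}<|\Xc|^{-m}$. So some list of $J$ bins contains a good bin for every regular $\xb$. Define an encoder of length $m$ that assigns each regular $\xb$ to such a bin and all other sequences to one extra bin.

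Let $\xb$ be regular, and let $\xi$ be the value in \eqref{eq:good} that corresponds to its assigned bin. If $\barxb\neq\xb$ shares the new bin, then some $(\bar\xi,\barxb)$ with $\bar\xi\in\Tc$ shares the old bin with $(\xi,\xb)$. Whenever $\barxb$ causes an error in the new code, $(\bar\xi,\barxb)$ causes one in the old code. Hence the new error probability of $\xb$ is at most $2\bar e(\xb)$. This bound holds trivially for the sequences that are not regular.

Since $R_2>0$ and $(R-\lambda R_1)/(1-\lambda)<R_2$, we have $J+1\leq e^{mR_2}$ for large $m$. Averaging over $\xb$ and then over the first $\ell$ side information letters yields
\begin{equation}
\epsilon_n(R)\geq\tfrac12\,\PP[\mathcal E]\,\epsilon_m(R_2).
\end{equation}
The proposition follows by letting $m\to\infty$ along a subsequence that attains the lower limit defining $E_q^*(R_2)$. \hfill$\square$

\end{document}
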